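# Solving Bilevel Problems over Monotone Games with First-order Feedback: the Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many first-order queries a leader needs to find an $\varepsilon$-stationary point when $k$ followers play a strongly monotone game. A query is a joint action, and it reveals the value and full gradient of every cost. With one follower, about $\varepsilon^{-2}$ queries are known to suffice. With $k$ followers, we show that *(i)* the deterministic complexity is $\Theta(k\varepsilon^{-2})$, and *(ii)* the randomized complexity is $\Theta(\sigma\min\{\sqrt k,\sigma/\varepsilon\}\,\varepsilon^{-2})$, where $\sigma\in[1,\sqrt k]$ measures the joint smoothness of the costs. In particular, for $\sigma=O(1)$ the best rate independent of $k$ is $\varepsilon^{-3}$, although the feedback is noiseless. We also treat a general strongly monotone operator on $\mathbb R^d$ that can be evaluated but not differentiated in its state. There the complexity jumps from $\Theta(\varepsilon^{-2})$ to $\Theta(d\varepsilon^{-2})$ when the asymmetry of the Jacobian passes order $\varepsilon$. Hence equilibrium propagation has no dimension-free extension to non-symmetric systems in this model.

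## 1 Introduction

This paper studies optimization subject to an equilibrium condition:
$$
\min_{x}\ \Phi(x)\triangleq f(x,y^\star(x))\qquad\text{s.t.}\qquad F(x,y^\star(x))=0, \tag{BVI}
$$
where $F(x,\cdot):\mathbb R^d\to\mathbb R^d$ is strongly monotone. The lower level is thus an unconstrained variational inequality (VI).

The main example is a *Stackelberg game*. A leader chooses $x$, follower $i\in[k]$ chooses $y_i$ to minimize $g_i(x,y)$, and $F=(\nabla_{y_1}g_1,\dots,\nabla_{y_k}g_k)$. Then $y^\star(x)$ is the followers' Nash equilibrium, as in pricing and incentive design. Another example is the training of monotone equilibrium networks (Winston & Kolter, 2020), with weights $x$ and activations $y$.

The gradient of $\Phi$ involves products of the *transposed* Jacobian of $F$ with a vector. Differences of values of $F$ give products with the Jacobian itself. When the lower level is a minimization problem, its Jacobian in $y$ is symmetric and the distinction disappears. Equilibrium propagation (Scellier & Bengio, 2017) and fully first-order bilevel methods (Kwon et al., 2023; Chen et al., 2025) rely on this symmetry. The latter reach $\tilde O(\varepsilon^{-2})$ queries in any dimension.

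Games generally lack the symmetry. The fully first-order guarantee that we know for $k$ followers is roughly $k^2\varepsilon^{-6}$ gradient evaluations (Niu et al., 2025). We know of no lower bound that grows with $k$. This leaves the following question:

> *How many **first-order** queries does (BVI) require when the lower level is **not** a minimization problem?*

We answer it up to constant factors, for fixed regularity constants:

- We give a method, *random-sign nudging* (RSN), that uses $O(\sigma\min\{\sqrt k,\sigma/\varepsilon\}\,\varepsilon^{-2})$ queries. Its deterministic version reads only $O(k\varepsilon^{-2})$ individual gradients (§4).
- We prove matching lower bounds for all randomized and all deterministic algorithms, for every $k\ge2$ and $\sigma\in[1,\sqrt k]$. They hold for scalar followers whose Jacobian is within $O(\varepsilon)$ of the identity (§5).
- For general operators, we show that probing the $d$ state coordinates one at a time is optimal once the asymmetry exceeds a constant multiple of $\varepsilon$ (Corollary 1).

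| Feedback | Class | Deterministic | Randomized |
|---|---|---|---|
| all cost gradients | each cost smooth ($\sigma=\sqrt k$) | $\Theta(k\varepsilon^{-2})$ | $\Theta(k\varepsilon^{-2})$ |
| all cost gradients | costs jointly smooth ($\sigma=1$) | $\Theta(k\varepsilon^{-2})$ | $\Theta(\min\{\sqrt k\,\varepsilon^{-2},\varepsilon^{-3}\})$ |
| operator | asymmetry bound $\delta\le c\varepsilon$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| operator | asymmetry bound $\delta\ge C\varepsilon$ | $\Theta(d\varepsilon^{-2})$ | $\Theta(d\varepsilon^{-2})$ |

## 2 Related Work

**Bilevel optimization with one follower.** With Hessian–vector products, $O(\varepsilon^{-2})$ iterations suffice (Ghadimi & Wang, 2018). Kwon et al. (2023) obtained $\tilde O(\varepsilon^{-3})$ from gradients alone, and Chen et al. (2025) improved this to $\tilde O(\varepsilon^{-2})$. Recent work treats minimax lower levels (Shen et al., 2026) and lower bounds under noise (Gu et al., 2026). In all of these, a single scalar function describes the lower level. Our joint update of three variables follows Dagréou et al. (2022, 2024), and our recursive estimator follows SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018).

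**Several followers and non-symmetric equilibria.** Li et al. (2020) differentiate through the equilibrium using Jacobians. Maheshwari et al. (2023) use zeroth-order estimates, at a cost that grows with the leader's dimension. The closest work is the penalty method of Niu et al. (2025) mentioned above. Scellier et al. (2018) extended equilibrium propagation to general vector fields. They and Laborieux & Zenke (2024) relate its bias to the asymmetry of the Jacobian. Our lower bound gives the cost of removing this bias by any method.

**Lower bounds.** Carmon et al. (2020) proved that smooth nonconvex minimization needs $\Omega(\varepsilon^{-2})$ queries, even for randomized algorithms. We borrow their chain of hidden directions and their soft normalization. Slowing down each link by means of a smoothed progress indicator is an idea of Arjevani et al. (2023), who use oracle noise for it. Our oracle is exact, and each link is guarded by a linear-algebra problem instead. We analyze that problem by Gaussian conditioning, as is usual for matrix–vector queries (Simchowitz et al., 2018; Braverman et al., 2020). Boullé et al. (2024) study the role of the transpose in linear operator recovery.

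## 3 Preliminaries

**Notation.** We write $w=(x,y)$, and $J=[J_x\ J_y]$ for the Jacobian of $F$. Norms are Euclidean or operator norms. The vector $e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. For $\xi\in\mathbb R^k$ and $v=(v_1,\dots,v_k)$, we set $\xi\odot v=(\xi_1v_1,\dots,\xi_kv_k)$. Throughout, $0<\mu\le L$ and $\Delta>0$ are fixed, and $R\triangleq L/\mu$. The constants $c,C$, and those in $O(\cdot)$, depend on nothing else.

**Assumption 1 (regularity).**

1. $F(x,\cdot)$ is $\mu$-strongly monotone for every $x$.
2. $F$, $J$ and $\nabla f$ are $L$-Lipschitz, and $\|\nabla_yf\|\le L$.
3. $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^\star(0)\|\le\Delta$.

**Assumption 2 (joint smoothness).** The stacked map $G=(\nabla g_1,\dots,\nabla g_k)$ of full gradients in $w$, and its Jacobian $DG$, are $\sigma L$-Lipschitz, where $1\le\sigma\le\sqrt k$.

If every $\nabla g_i$ and $\nabla^2g_i$ is $L$-Lipschitz, Assumption 2 holds with $\sigma=\sqrt k$. If, in addition, each coordinate of $w$ enters at most $D$ costs, it holds with $\sigma=\sqrt D$. This covers network games of bounded degree with local incentives.

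**Definition 1 (queries).** A *game query* at $w$ returns the values and full gradients of $f,g_1,\dots,g_k$. An *operator query* at $w$ returns $f$, $\nabla f$, $F$ and $J_x$. An algorithm *solves* a class to accuracy $\varepsilon$ if, on every instance and in all dimensions, it outputs $x$ with $\|\nabla\Phi(x)\|\le\varepsilon$ with probability at least $3/4$.

We include $J_x$ in operator queries because the direct effect of a toll or a weight is usually known. What is missing is the interaction $J_y$.

**Definition 2 (asymmetry).** The asymmetry of $F$ is $\sup_w\|J_y(w)-J_y(w)^\top\|$.

### 3.1 The adjoint equation

Let $\Lambda(w,v)\triangleq\nabla f(w)-J(w)^\top v$. Let $v^\star(x)\triangleq J_y^{-\top}\nabla_yf$, evaluated at $(x,y^\star(x))$. The implicit function theorem gives
$$
\Lambda\big(x,y^\star(x),v^\star(x)\big)=\big(\nabla\Phi(x),\,0\big). \tag{ADJ}
$$
Strong monotonicity gives $u^\top J_yu\ge\mu\|u\|^2$ for all $u$, so $\|J_y^{-1}\|\le1/\mu$. Hence $\|v^\star\|\le R$ and $y^\star$ is $R$-Lipschitz. Products of bounded Lipschitz maps are Lipschitz. So $v^\star$ and $\nabla\Phi$ are $C$-Lipschitz, and so is $\Lambda$ on $\{\|v\|\le R\}$.

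## 4 *RSN*: a first-order method for leader–follower games

### 4.1 Deriving the RSN algorithm

By (ADJ), the only quantity that a game query does not provide is $J^\top v$. If the other followers are frozen, follower $i$ faces a minimization problem with a symmetric Hessian $H_i=\nabla^2g_i$. The $i$-th block row of $J$ is a block row of $H_i$, and therefore
$$
J(w)^\top v=\sum_{i=1}^kH_i(w)\,v^{[i]}. \tag{1}
$$
Here $v^{[i]}$ is the vector in $w$-space with $v_i$ in block $y_i$ and zeros elsewhere. The sum can be measured through $k$ unilateral deviations, as in the function of Nikaidô & Isoda (1955).

To save queries, we let all followers deviate at once. Random signs then separate their contributions, as in the trace estimator of Hutchinson (1989). Define
$$
\mathcal A_\tau(w,v;\xi)\triangleq\frac1\tau\sum_{i=1}^k\xi_i\big[\nabla g_i(x,\,y+\tau\,\xi\odot v)-\nabla g_i(x,y)\big]. \tag{NUDGE}
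$$
This costs one query beyond the query at $w$. Its limit as $\tau\to0$ is $\mathcal A_0(w,v;\xi)=\sum_{i,j}\xi_i\xi_jH_i(w)v^{[j]}$.

**Lemma 1 (nudging).** Suppose Assumption 2 holds, let $\|v\|,\|v'\|\le R$, and put $C_0=2L^2(1+R^2)$.

1. If $\|\xi\|_\infty\le1$, then $\|\mathcal A_\tau-\mathcal A_0\|\le kLR^2\tau$.
2. $\sum_i\mathcal A_0(w,v;e_i)=J(w)^\top v$.
3. For uniform $\xi\in\{\pm1\}^k$, the vector $\mathcal A_0(w,v;\xi)$ has mean $J(w)^\top v$ and variance at most $C_0\sigma^2$. The difference $\mathcal A_0(w,v;\xi)-\mathcal A_0(w',v';\xi)$ has variance at most $C_0\sigma^2\|(w,v)-(w',v')\|^2$.

Variance means expected squared distance from the mean. The proof is in App. A.1.

**Algorithm 1 (RSN).** *Input:* step sizes $\eta,\gamma,\tau$, period $P$, batch sizes $S,S_0$, horizon $N$. *Initialize* $w_0=0$ and $v_0=0$. For $t=0,\dots,N-1$:

1. Query $w_t$.
2. If $P$ divides $t$, restart the estimate in one of two ways. A *sweep* sets $a_t=\sum_i\mathcal A_\tau(w_t,v_t;e_i)$. A *sampled restart* sets $a_t$ to the average of $\mathcal A_\tau(w_t,v_t;\xi)$ over $S_0$ fresh sign vectors.
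3. Otherwise, draw fresh sign vectors $\xi^1,\dots,\xi^S$ and set
$$a_t=a_{t-1}+\frac1S\sum_{j=1}^S\big[\mathcal A_\tau(w_t,v_t;\xi^j)-\mathcal A_\tau(w_{t-1},v_{t-1};\xi^j)\big].$$
4. Let $q_t=(q_t^x,q_t^y)=\nabla f(w_t)-a_t$, and let $\Pi_R$ be the projection onto the ball of radius $R$. Set
$$
x_{t+1}=x_t-\eta q^x_t,\qquad y_{t+1}=y_t-\gamma F(w_t),\qquad v_{t+1}=\Pi_R(v_t+\gamma q^y_t). \tag{UPD}
$$

*Output* $x_t$ for a uniformly random $t<N$.

### 4.2 Convergence Analysis

All our upper bounds follow from one lemma on (UPD) with arbitrary estimates $a_t$. For a random sequence $Z$, write $\|Z\|_N=(\sum_{t<N}\mathbb E\|Z_t\|^2)^{1/2}$. Define the estimation error and the movement by
$$
E_t=\|a_t-J(w_t)^\top v_t\|,\qquad M_t=\|(w_{t+1},v_{t+1})-(w_t,v_t)\|.
$$

**Lemma 2 (inexact adjoints).** Under Assumption 1, there are constants $\gamma,\eta>0$ with the following property. If $\|E\|_N\le\|M\|_N+\zeta\sqrt N<\infty$, then
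$$
\|\nabla\Phi(x_\cdot)\|_N+\|q\|_N+\|F(w_\cdot)\|_N\le C(1+\zeta\sqrt N).
$$
Moreover, $\|\nabla\Phi(x_t)\|\le C(\|q_t\|+\|F(w_t)\|+E_t)$ for every $t$.

**Theorem 1 (games).** Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$.

1. Algorithm 1 solves (BVI) with $O(\sigma\min\{\sqrt k,\sigma/\varepsilon\}\,\varepsilon^{-2})$ game queries.
2. A deterministic version solves it with $O(k\varepsilon^{-2})$ game queries, and reads only $O(k\varepsilon^{-2})$ individual gradients in total.

**Theorem 2 (general operators).** Let Assumption 1 hold, and let $\varepsilon\in(0,1]$. A deterministic algorithm solves (BVI) with $O(d\varepsilon^{-2})$ operator queries. If the asymmetry is at most $c\varepsilon$, then $O(\varepsilon^{-2})$ queries suffice.

**Remark 1.** The estimators behind Theorem 2 are classical: coordinate-wise differences, and equilibrium propagation in linearized form. The new point, proved next, is that no method improves on the better of the two outside a constant-factor window of asymmetry.

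## 5 Lower Bounds

**Theorem 3 (optimality).** Let $\mu\le1/2$, $L\ge3$ and $\Delta\ge1$. There are absolute constants $c,C>0$ such that the following holds for all $k\ge2$, $\sigma\in[1,\sqrt k]$ and $\varepsilon\le c$. To solve the class defined by Assumptions 1 and 2:

1. every randomized algorithm needs at least $c\,\sigma\min\{\sqrt k,\sigma/\varepsilon\}\,\varepsilon^{-2}$ game queries;
2. every deterministic algorithm needs at least $c\,k\,\varepsilon^{-2}$ game queries.

Both bounds persist if queries also return $J_x$, all followers are scalar, every $\nabla g_i$ and $\nabla^2g_i$ is $3$-Lipschitz, and $\|J_y-I\|\le C\varepsilon$ everywhere.

**Corollary 1 (asymmetry threshold).** Take $\mu,L,\Delta,\varepsilon$ as in Theorem 3 and $d\ge2$. Consider the instances satisfying Assumption 1 with asymmetry at most $\delta$. Their operator-query complexity, deterministic or randomized, is $\Theta(\varepsilon^{-2})$ if $\delta\le c\varepsilon$, and $\Theta(d\varepsilon^{-2})$ if $\delta\ge C\varepsilon$.

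*Proof.* The upper bounds are Theorem 2. Taking $f$ independent of $y$ gives $\Omega(\varepsilon^{-2})$, by the bound of Carmon et al. (2020) for functions with $L$-Lipschitz gradient and initial gap $\Delta$. A game query together with $J_x$ determines the answer to an operator query. So Theorem 3 with $k=d$ and $\sigma=\sqrt k$ gives $\Omega(d\varepsilon^{-2})$. ∎

The hard instance, built in App. B, has $T$ stages. In stage $t$, the leader must steer an incentive vector close to a hidden point $p_t$. Each coordinate of $p_t$ is a trace over the followers, and locating $p_t$ takes a number of queries proportional to the number of followers involved. Reaching $p_t$ reveals a key that opens the next stage.

The followers are *reused* in all stages, with at most one stage active at any point. This makes the two costs multiply, while the interaction among followers stays of order $\varepsilon$.

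**Remark 2.** The hard instances have a leader of dimension $O(k+\varepsilon^{-2}\log(k/\varepsilon))$. We make no span assumption on the algorithm, and we do not bound the size or precision of its queries.

## 6 Conclusion

We found the first-order query complexity of bilevel optimization over strongly monotone games, as a function of the number of followers, their joint smoothness and the accuracy. The dimension-free $\varepsilon^{-2}$ rate for one follower does not survive an asymmetry of order $\varepsilon$. Random simultaneous deviations recover part of the loss, and they do so optimally. Our results assume exact feedback and unconstrained follower actions, and they leave the optimal dependence on $L/\mu$ open.

## A Omitted Proofs concerning Algorithm 1

### A.1 Proof of Lemma 1: nudging

Since $DG$ is $\sigma L$-Lipschitz, the stacked difference quotient of $G$ differs from its limit by at most $\sigma L\tau R^2/2$. Summing the $k$ blocks with weights $\xi_i$ multiplies this by at most $\sqrt k$, and $\sigma\sqrt k\le k$. This proves item 1. Item 2 and the mean in item 3 follow from (1).

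The products $\xi_i\xi_j$ with $i<j$ are orthonormal. So for any vectors $m_{ij}$,
$$
\mathbb E\Big\|\sum_{i\ne j}\xi_i\xi_jm_{ij}\Big\|^2=\sum_{i<j}\|m_{ij}+m_{ji}\|^2\le2\sum_{i,j}\|m_{ij}\|^2 .
$$
For $m_{ij}=H_i(w)v^{[j]}$, we have $\sum_{i,j}\|m_{ij}\|^2=\sum_j\|DG(w)v^{[j]}\|^2\le\sigma^2L^2R^2$. For the difference, take $m_{ij}=H_i(w)(v-v')^{[j]}+(H_i(w)-H_i(w'))v'^{[j]}$. The same computation gives
$$
\Big(\sum_{i,j}\|m_{ij}\|^2\Big)^{1/2}\le\sigma L\big(\|v-v'\|+R\|w-w'\|\big).
$$
Cauchy–Schwarz completes the proof. ∎

### A.2 Proof of Lemma 2: inexact adjoints

Put $X_t=\|q_t^x\|$, $Y_t=\|y_t-y^\star(x_t)\|$ and $V_t=\|v_t-v^\star(x_t)\|$. By (ADJ) and §3.1,
$$
\|q_t-(\nabla\Phi(x_t),0)\|\le C(Y_t+V_t)+E_t,\qquad \mu Y_t\le\|F(w_t)\|\le LY_t. \tag{2}
$$
Until $\gamma$ is fixed below, constants do not depend on $\gamma$ or $\eta$.

Let $\gamma\le\mu/L^2$. Then $y\mapsto y-\gamma F(x,y)$ and $I-\gamma J_y^\top$ are Lipschitz with constant $(1-2\gamma\mu+\gamma^2L^2)^{1/2}\le1-\gamma\mu/2$. The $y$-block of $\Lambda$ satisfies
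$$
\Lambda^y(w_t,v_t)=\Lambda^y(w_t,v^\star(x_t))-J_y(w_t)^\top(v_t-v^\star(x_t)),\qquad\|\Lambda^y(w_t,v^\star(x_t))\|\le CY_t. \tag{3}
$$
The projection $\Pi_R$ is nonexpansive and fixes $v^\star(x_t)$, and $y^\star,v^\star$ are Lipschitz. Hence
$$
\begin{aligned}
Y_{t+1}&\le(1-\gamma\mu/2)Y_t+C\eta X_t,\\
V_{t+1}&\le(1-\gamma\mu/2)V_t+\gamma(CY_t+E_t)+C\eta X_t .
\end{aligned}
$$
Let $\beta=1+\eta\|X\|_N$. Minkowski's inequality, with $Y_0\le\Delta$ and $V_0\le R$, gives
$$
\|Y\|_N\le C\beta/\gamma,\qquad\|V\|_N\le C\beta/\gamma+C\|E\|_N.
$$
By (2), $M_t\le\eta X_t+C\gamma(Y_t+V_t+E_t)$. So $\|M\|_N\le C\beta+C_1\gamma\|E\|_N$ for a constant $C_1$. Now fix $\gamma$ with $C_1\gamma\le1/2$. The hypothesis on $E$ then yields
$$
\|E\|_N+\|Y\|_N+\|V\|_N\le C\big(1+\eta\|X\|_N+\zeta\sqrt N\big). \tag{4}
$$
Smoothness of $\Phi$ gives
$$
\Phi(x_{t+1})\le\Phi(x_t)-\frac\eta2\Big(\|\nabla\Phi(x_t)\|^2+(1-C\eta)X_t^2-\|q_t^x-\nabla\Phi(x_t)\|^2\Big).
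$$
Summing, taking expectations and using (2) and (4), we get
$$
\|\nabla\Phi(x_\cdot)\|_N^2+(1-C\eta-C\eta^2)\|X\|_N^2\le2\Delta/\eta+C(1+\zeta^2N).
$$
Fix $\eta$ so that the coefficient of $\|X\|_N^2$ is at least $1/2$. Together with (2) and (4), this proves the first claim.

For the second claim, (3) gives $\mu V_t\le\|q^y_t\|+E_t+CY_t$. Insert this and $Y_t\le\|F(w_t)\|/\mu$ into (2). ∎

### A.3 Proofs of the upper bounds: Theorems 1 and 2

Take $\zeta=c\varepsilon$ and $N=\lceil\zeta^{-2}\rceil$, with $c$ small.

**Theorem 1, item 1.** Let $K=\min\{k,\sigma^2/\varepsilon^2\}$, so that $K\ge\sigma^2$. Choose
$$
P=\lceil\sqrt K/\sigma\rceil,\quad S=\lceil C_0\sigma^2P\rceil,\quad S_0=\lceil4C_0\sigma^2/\zeta^2\rceil,\quad\tau=\frac{\zeta}{2(k+2P)kLR^2}.
$$
Use sweeps if $K=k$, and sampled restarts otherwise. Either restart costs $O(K)$ queries.

Define $\tilde a_t$ like $a_t$, along the same trajectory and with the same signs, but with $\mathcal A_0$ in place of $\mathcal A_\tau$. Each $a_t$ combines values of $\mathcal A_\tau$ with total absolute weight at most $k+2P$. So $\|a_t-\tilde a_t\|\le\zeta/2$ by Lemma 1.

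The pair $(w_t,v_t)$ is determined before the signs of step $t$ are drawn. Hence $\tilde a_t-J(w_t)^\top v_t$ is a martingale between restarts. If $t_0$ is the latest restart, Lemma 1 gives
$$
\mathbb E\|\tilde a_t-J(w_t)^\top v_t\|^2\le\frac{\zeta^2}4+\frac1P\sum_{j=t_0}^{t-1}\mathbb EM_j^2 .
$$
Each $j$ occurs for fewer than $P$ values of $t$, so $\|E\|_N\le\|M\|_N+\zeta\sqrt N$. These quantities are finite because there are finitely many sign outcomes.

By Lemma 2, the output satisfies $\mathbb E\|\nabla\Phi(x)\|^2\le C\zeta^2\le\varepsilon^2/4$. Markov's inequality gives success probability $3/4$. Since $K\le\sigma\sqrt K/\varepsilon$, the number of queries is
$$
O\big(NS+(N/P+1)K\big)=O(\sigma\sqrt K\,\varepsilon^{-2}).
$$

**The deterministic statements.** Suppose that $E_t\le\zeta$ for all $t$, and output the $x_t$ that minimizes $\|q_t\|+\|F(w_t)\|$. The two claims of Lemma 2 give $\|\nabla\Phi(x_t)\|\le C\zeta\le\varepsilon$. It remains to achieve $E_t\le\zeta$, which we do with small $\tau$ in each case.

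- For Theorem 1, item 2, sweep at every step. A step reads $\nabla f$ once and each $\nabla g_i$ at two points.
- For Theorem 2, the product $J_x^\top v_t$ is available exactly. Estimate the $d$ columns of $J_y$ by forward differences, with $d$ extra queries. Then $E_t\le\sqrt d\,LR\tau/2$.
- If the asymmetry is at most $\delta$, replace $J_y^\top v_t$ by $[F(x_t,y_t+\tau v_t)-F(w_t)]/\tau$, with one extra query. Then $E_t\le\delta R+LR^2\tau/2$, which suffices when $\delta\le\zeta/(2R)$. ∎

## B Omitted Proofs concerning the Lower Bounds

In this appendix all constants are absolute, and $t\in[T]$ indexes stages. The integers $n,m,T$ are chosen in B.4.

### B.1 The hard objective

Fix a smooth radial function $\varphi$ with values in $[0,1]$ and $\|\nabla\varphi\|\le2$. It equals $1$ on the unit ball and $0$ outside the ball of radius $2$. We use the same profile in every dimension. Fix also a smooth $\Gamma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put
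$$
W(s)=(s-\tfrac18)_+^2,\qquad U(h)=(\|h\|-1)_+^2 .
$$

Stage $t$ has a *key* $u_t$, which is a unit vector in $\mathbb R^m$. It also has a *puzzle* $A_t=(A_{t,1},\dots,A_{t,n})$, which is a list of $n\times n$ matrices. Let $B_t$ be the matrix whose $i$-th row is $e_i^\top A_{t,i}$, and let $p_t=B_t^\top\mathbf 1/\sqrt n$. For $\alpha\le3$, we call the puzzle *$\alpha$-admissible* if
$$
\max_i\|A_{t,i}\|\le\alpha,\qquad\|B_t\|\le3,\qquad\|p_t\|\le\tfrac32 .
$$
All puzzles used in an instance are $\alpha$-admissible.

The leader's variable is $x=(b,h_1,\dots,h_T)$, with $b\in\mathbb R^n$ and $h_t\in\mathbb R^m$. Set $\omega_0=1$ and
$$
s_t=\frac{\langle u_t,h_t\rangle}{\sqrt{1+\|h_t\|^2}},\qquad\omega_t=\Gamma(s_t),\qquad\chi_t=\varphi\big(6(\omega_{t-1}-1,\omega_t,\dots,\omega_T)\big).
$$
The *gates* $\chi_t$ have two properties.

**(G1)** Their closed supports are pairwise disjoint. Indeed, for $t<t'$, the first support requires $\omega_{t'-1}\le1/3$ and the second requires $\omega_{t'-1}\ge2/3$. So near any point, a sum $\sum_t\chi_t(\cdots)$ has at most one nonzero term.

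**(G2)** Their derivatives up to order three, in $s$ or in $x$, are bounded by an absolute constant. This holds for $\varphi$ by radial symmetry. It holds for $s_t$, which is a coordinate of the normalization of $(h_t,1)$, a vector of norm at least $1$. The map to $\omega$ acts block by block, so it inherits the bounds as a map between Euclidean spaces. The chain rule gives the claim.

For a small constant $\nu>0$, define
$$
\begin{aligned}
Q_0(x)&=\sum_t\big[U(h_t)-W(s_t)\big]+\frac\nu2\|b\|^2-\frac{\nu}{256}\sum_t\chi_t\,\varphi\big(8(b-p_t)\big)\,s_t,\\
Q(x)&=Q_0(x)-\nu\sum_t\chi_t\,\varphi(b/10)\,\langle p_t,b\rangle .
\end{aligned}
$$
We call the summands of the last sum in $Q_0$ the *unlocking terms*. The first sum in $Q_0$ is block-separable. Together with (G1) and (G2), this shows that $\nabla Q_0$ is $C$-Lipschitz.

**Lemma 3.** If $s_t\le1/2$ and $a\in[-1,0]$, then $\|a\nabla_{h_t}s_t+\nabla U(h_t)\|\ge|a|/12$.

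*Proof.* Drop the index $t$ and let $\varrho=\sqrt{1+\|h\|^2}$. Then $\nabla s=u/\varrho-\langle u,h\rangle h/\varrho^3$ has norm at most $1$. Also, $\nabla U$ is a nonnegative multiple of $h$. There are three cases.

- If $\|h\|\ge2$, then $\|\nabla U\|\ge2$ and the claim follows.
- Suppose that $\|h\|<2$, and that $\|h\|\le1$ or $s\le0$. Then $\langle\nabla U,u\rangle\le0$ and $\langle\nabla s,u\rangle=(1-s^2)/\varrho\ge\varrho^{-3}\ge1/12$. Take the inner product with $-u$.
- Otherwise $1<\|h\|<2$ and $0<s\le1/2$. Then $\langle u,h\rangle^2/\|h\|^2\le2s^2\le1/2$. So the component of $\nabla s$ orthogonal to $h$ has norm at least $1/\sqrt{10}$. ∎

**Lemma 4 (no early stationary point).** For a suitable $\nu$, there is a constant $\rho_0>0$ such that $\|\nabla Q(x)\|\ge\rho_0$ whenever $s_T<1/4$. Moreover, $Q(0)-\inf Q\le2T$.

*Proof.* Write $Q=\sum_tU(h_t)+\bar Q(s,b)$. The two gated sums together are at most $31\nu$ in absolute value. By (G1) and (G2), their partial derivatives in each $s_j$ are at most $C\nu$. Choose $\nu$ so that both bounds are at most $1/8$. Since $Q(0)=0$ and $W(s_t)\le1$, the last claim follows.

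Suppose first that some $s_j\in[\frac14,\frac12]$. Then $W'(s_j)\in[\frac14,\frac34]$, so $\partial_{s_j}\bar Q\in[-1,-\frac18]$. Lemma 3 gives $\|\nabla_{h_j}Q\|\ge1/96$.

Otherwise, $\omega$ is locally constant with entries in $\{0,1\}$, and $\omega_T=0$. Let $t-1$ be the last index with $\omega_{t-1}=1$. Near $x$, we have $\chi_t=1$ and all other gates vanish. Also $s_t<1/4$.

Consider the gradient of $\frac12\|b\|^2-\varphi(b/10)\langle p_t,b\rangle$. It equals $b-p_t$ for $\|b\|\le10$, and it has norm at least $10-5\|p_t\|\ge2$ elsewhere. So if $\|b-p_t\|\ge1/8$, then
$$
\|\nabla_bQ\|\ge\nu\big(\tfrac18-\tfrac{16}{256}\big)=\nu/16 .
$$
If $\|b-p_t\|<1/8$, then $\partial_{s_t}\bar Q=-W'(s_t)-\nu/256\in[-1,-\nu/256]$, and Lemma 3 applies. Thus $\rho_0=\nu/3072$ works. ∎

### B.2 Realizing the objective by a game

Let $2n\le k$. The followers' scalar actions are $z_1,\dots,z_n$, $r_1,\dots,r_n$, and $k-2n$ idle actions $y_j$ with costs $\frac12y_j^2$. Define
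$$
\psi_i(w)=\sum_t\chi_t(x)\,\varphi(r)\,\varphi(z/10)\;r^\top A_{t,i}\,z .
$$
For an amplitude $\theta>0$, set
$$
\lambda=\frac{2\varepsilon}{\rho_0\theta},\qquad T=\Big\lfloor\frac1{2\theta\lambda^2}\Big\rfloor=\Big\lfloor\frac{\rho_0^2\,\theta}{8\varepsilon^2}\Big\rfloor. \tag{5}
$$
The costs are
$$
f=\theta\lambda^2Q_0(x/\lambda)+\frac{\langle\mathbf 1,r\rangle}{\sqrt n},\qquad g_{z_i}=\tfrac12(z_i-b_i)^2,\qquad g_{r_i}=\tfrac12r_i^2+\nu\theta\lambda^3\psi_i(w/\lambda).
$$
Only the $i$-th row of $A_{t,i}$ will affect the equilibrium. The other rows are externalities that conceal it in the gradient of $g_{r_i}$.

**Lemma 5 (the game is in the class).** There is a constant $\rho_1\in(0,1]$ with the following property. Suppose that $T\ge1$ and
$$
\theta\le\rho_1,\qquad\varepsilon\le\rho_1,\qquad(\theta+\varepsilon)\,\alpha\sqrt n\le\rho_1\sigma. \tag{6}
$$
Then the game satisfies Assumptions 1 and 2 with $(\mu,L,\Delta)=(\frac12,3,1)$, as well as the additional restrictions on instances in Theorem 3. Moreover, $\Phi(x)=\theta\lambda^2Q(x/\lambda)$. In particular, $\|\nabla\Phi(x)\|\ge2\varepsilon$ whenever $s_T(x/\lambda)<1/4$.

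*Proof.* On the support of $\psi_i$ we have $\|r\|\le2$ and $\|z\|\le20$. There, each $r^\top A_{t,i}z$ and its derivatives are at most $C\alpha$. By (G1) and (G2), the derivatives of $\psi_i$ up to order three are at most $C\alpha$.

The perturbation of $F$ is governed by
$$
\Psi\triangleq(\partial_{r_i}\psi_i)_{i\in[n]}=\sum_t\chi_t\,\varphi(z/10)\Big[\varphi(r)B_tz+\nabla\varphi(r)\odot\big(r^\top A_{t,i}z\big)_{i\in[n]}\Big].
$$
Apply the product rule, using $\|B_t\|\le3$ and $\|a\odot a'\|\le\|a\|\,\|a'\|_\infty$. It shows that the first two derivatives of $\Psi$ are bounded by a constant independent of $n$.

The quadratic costs alone give $J_y=I$, a $\sqrt2$-Lipschitz $F$ and a $2$-Lipschitz $G$. Since $\theta\lambda=2\varepsilon/\rho_0$, the perturbation adds at most the following to the Lipschitz constants:

| $F$, $\nabla g_i$ | $J$, $\nabla^2g_i$ | $G$ | $DG$ |
|---|---|---|---|
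| $C\varepsilon$ | $C\theta$ | $C\varepsilon\alpha\sqrt n$ | $C\theta\alpha\sqrt n$ |

In particular, $\|J_y-I\|\le C\varepsilon$. Also, $\nabla f$ is $C\theta$-Lipschitz and $\|\nabla_yf\|=1$. For small $\rho_1$, (6) therefore gives all the smoothness and monotonicity requirements.

Write $\bar x=x/\lambda$ and $\bar b=b/\lambda$. Set the idle actions to zero, $z=b$, and
$$
r=-\nu\theta\lambda^2\sum_t\chi_t(\bar x)\,\varphi(\bar b/10)\,B_t\bar b .
$$
Then $\|r/\lambda\|\le60\nu\theta\lambda<1$, so $\varphi=1$ near $r/\lambda$, and $F=0$. This point is therefore the unique equilibrium, and $y^\star(0)=0$. Substituting it into $f$ gives the formula for $\Phi$. Lemma 4 and (5) give the remaining claims. ∎

### B.3 Keys and puzzles

From here on, query points are divided by $\lambda$. Consider an algorithm that makes $N$ queries. We treat its output, paired with $y=0$, as query $N+1$, and repeat that query afterwards. The keys are independent and uniform on the sphere.

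For $\ell\le T$, the *level-$\ell$ truncation* replaces $W(s_t)$ and $\omega_t$ by zero for all $t\ge\ell$. In it, $\chi_t\equiv0$ for $t>\ell$. So it involves only the keys and puzzles of stages up to $\ell$, and it involves $u_\ell$ only in the $\ell$-th unlocking term. Level $T+1$ is the true instance.

The *simulated run* starts at level $1$ and answers each query, including $J_x$, from the current truncation. A query at level $\ell\le T$ is a *hit* if $\|b-p_\ell\|\le1/4$. After a hit is answered, the level increases by one. Stage $\ell$ consists of the queries answered at level $\ell$.

A *probe* of a puzzle $A$ at $(r,z)$ returns $A_iz$ and $A_i^\top r$ for all $i$. If a query is not a hit, the $\ell$-th unlocking term vanishes near it. The formulas for $\psi_i$ and $\Psi$ then show:

**(P)** The answer to a non-hit at level $\ell$ is determined by the query, the keys and puzzles of earlier stages, and one probe of $A_\ell$ at the queried $(r,z)$.

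**Lemma 6 (keys cannot be guessed).** Suppose that each $u_t$ is independent of the tuple formed by the algorithm's seed, $u_1,\dots,u_{t-1}$ and $A_1,\dots,A_t$. Let $m=\lceil128\log(10(N+1)T)\rceil$. Then, with probability at least $9/10$, both of the following hold:

- the true and simulated runs have the same output;
- if the simulated run has fewer than $T$ hits in its first $N$ queries, this output has $s_T<1/8$.

*Proof.* Fix $j\le N+1$ and $t\le T$. No simulated answer before the hit of stage $t$ involves $u_t$. So the event that query $j$ has level at most $t$, and on that event the query itself, are determined by the tuple in the statement.

For a fixed $h_t$, the spherical cap bound gives $\Pr(s_t\ge1/8)\le e^{-m/128}$. Take a union bound over $j$ and $t$. With probability at least $9/10$, each of the first $N+1$ queries has $s_t<1/8$ for all $t$ at or above its level.

Near such a query, the truncation coincides with the true instance. By induction on $j$, the two runs agree. The second claim is the case $j=N+1$, $t=T$. ∎

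**Lemma 7 (puzzles take $n/2$ probes).** Let $A=(A_1,\dots,A_n)$ have independent $\mathcal N(0,1/n)$ entries, and let $p=n^{-1/2}\sum_iA_i^\top e_i$. Suppose that an adaptive strategy makes at most $n/2$ probes and names at most $n/2$ points. Then the probability that one of these points is within $1/4$ of $p$ is at most $\frac n2e^{-n/8}$.

*Proof.* Let $\Pi_r$ and $\Pi_z$ project onto the orthogonal complements of the probed vectors $r$ and $z$, respectively. Both have rank at least $n/2$.

Each probe reveals the projection of the isotropic Gaussian vector $A$ onto a subspace determined by earlier answers. By induction, the unrevealed component remains isotropic Gaussian on the orthogonal complement of the revealed subspaces. So, given the transcript, $A_i$ is distributed as a known matrix plus $\Pi_r\tilde A_i\Pi_z$, where $\tilde A$ is an independent copy of $A$. Hence $p$ is conditionally Gaussian with covariance
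$$
\frac1{n^2}\sum_i\|\Pi_re_i\|^2\;\Pi_z=\frac{\operatorname{tr}\Pi_r}{n^2}\,\Pi_z\succeq\frac1{2n}\Pi_z .
$$
A centered Gaussian gives the most mass to the ball centered at the origin, among balls of a given radius. Let $Z$ be chi-squared with $\lceil n/2\rceil$ degrees of freedom. For each named point $b$,
$$
\Pr\big(\|b-p\|\le\tfrac14\big)\le\Pr(Z\le n/8)\le e^{3n/16}\,\mathbb Ee^{-3Z/2}\le e^{3n/16}\,2^{-n/2}\le e^{-n/8}.
$$
A union bound finishes the proof. ∎

### B.4 Proof of Theorem 3

**Randomized algorithms.** Take
$$
\alpha=3,\qquad n=\Big\lfloor\min\Big\{\frac k2,\Big(\frac{\rho_1\sigma}{6\varepsilon}\Big)^2\Big\}\Big\rfloor,\qquad\theta=\frac{\rho_1\sigma}{6\sqrt n}.
$$
For $\varepsilon\le\rho_1/6$, we have $n\ge\max\{1,\sigma^2/4\}$ and $\varepsilon\le\theta\le\rho_1$. Hence (6) holds, and $T\ge1$ for small $\varepsilon$. By (5),
$$
nT\ge c\,\sigma\sqrt n\,\varepsilon^{-2}\ge c'\sigma\min\{\sqrt k,\sigma/\varepsilon\}\,\varepsilon^{-2}. \tag{7}
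$$

Draw the puzzles independently of each other and of the keys. Each follows the law in Lemma 7, conditioned on being $3$-admissible. This event has positive probability for every $n$. Before conditioning, each $A_{t,i}$ and $B_t$ is an $n\times n$ matrix of independent $\mathcal N(0,1/n)$ entries, and $p_t\sim\mathcal N(0,I/n)$. So, by Gaussian concentration, admissibility fails with probability at most $(n+1)e^{-n/2}+e^{-n/8}$. This is below $1/2$ for $n\ge100$.

Let $n_*=\lfloor n/2\rfloor$ if $n\ge100$, and $n_*=0$ otherwise. Then $n_*+1\ge n/100$. Call a stage *short* if it ends within $n_*$ queries. We claim that each stage is short with probability at most $1/20$. This is trivial for $n_*=0$, so let $n\ge100$.

Condition on the seed and on the keys and puzzles of stages before $\ell$. These determine the run up to the start of stage $\ell$, and they are independent of $A_\ell$. Continue the algorithm for $n_*$ queries, answering as in (P) as if none were a hit. This is a probing strategy, and it agrees with the simulated run until the first hit. So the stage is short only if one of these $n_*$ vectors $b$ is within $1/4$ of $p_\ell$. Conditioning on admissibility at most doubles the probability in Lemma 7. The result is at most $ne^{-n/8}\le1/20$, which proves the claim.

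Let $N=\lfloor(n_*+1)T/2\rfloor$, and take $m$ from Lemma 6. If all $T$ stages end within $N$ queries, then at least $T/2$ of them are short. By Markov's inequality, this has probability at most $1/10$.

By Lemmas 5 and 6, the true output is therefore $\varepsilon$-stationary with probability at most $1/5$. Averaging over the instance gives a fixed instance with the same bound. So more than $N$ queries are needed, and $N+1\ge nT/200$. With (7), this proves item 1.

**Deterministic algorithms.** Take $n=\lfloor k/2\rfloor$, $\alpha=3/(2\sqrt n)$ and $\theta=\rho_1/3$. For small $\varepsilon$, (6) holds for every $\sigma\ge1$, and $T\ge c\varepsilon^{-2}$. Let $n_*=\lfloor n/3\rfloor$ and $N=(n_*+1)T-1$, and take $m$ from Lemma 6.

We choose the puzzles during the simulated run. At the start of stage $\ell$, continue the algorithm for $n_*$ queries, answering as in (P) with all probes equal to zero. Let $\Pi$ project onto the orthogonal complement of the queried vectors $r$. Let $p$ be a unit vector orthogonal to all the queried vectors $z$ and $b$. It exists because $2n_*<n$. Set
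$$
A_{\ell,i}=\frac{\sqrt n}{\operatorname{tr}\Pi}\;\Pi e_i\,p^\top .
$$
Then $p_\ell=p$. Since $\operatorname{tr}\Pi\ge2n/3$, we have $\|A_{\ell,i}\|\le\alpha$ and $\|B_\ell\|\le3/2$, so the puzzle is $\alpha$-admissible.

The $n_*$ probes of this puzzle do return zero. None of the queries is a hit, because $\|b-p\|\ge1$. So the stage lasts at least $n_*+1$ queries. Stages that are never reached receive any fixed admissible puzzle.

The first $N$ queries thus contain fewer than $T$ hits. The puzzles $A_1,\dots,A_t$ depend only on $u_1,\dots,u_{t-1}$, so Lemma 6 applies. By Lemma 5, some choice of keys gives a fixed instance on which the output has $\|\nabla\Phi\|\ge2\varepsilon$. At least $(n_*+1)T\ge c\,k\,\varepsilon^{-2}$ queries are therefore needed. ∎
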